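# Rate and Reliability of the Two-Way AWGN Channel under Expected Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-way AWGN channel with independent noises, fixed block length $n$ and expected block power constraints, when both messages have positive rate. Let $G_1,G_2$ be the gaps between the two capacities and the two rates.

We first determine the error exponent region at every such rate pair below capacity, up to constant factors that depend only on the signal-to-noise ratios. The best exponent from terminal 1 to terminal 2 is of order $G_2/\ln(1+G_2/G_1)$, and both directions attain their best orders simultaneously.

Near the corner of the capacity region, each exponent is at most $G+O(G^2)$, where $G=G_1+G_2$. The pair $(G,G)$ is achievable when the two gaps are nearly proportional to the capacities.

Finally, for error probability $e^{-n^\alpha}$, the smallest backoff from the sum capacity is $(L+o(1))n^\alpha$ nats whenever $1/(2^{L+1}-1)<\alpha<1/(2^L-1)$ for an integer $L\ge1$. All converses hold for arbitrary interactive codes.

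## I. Introduction

The reliability function gives the best exponential decay of the error probability at a given rate. For the additive white Gaussian noise (AWGN) channel without feedback, it vanishes quadratically at capacity [2]. Noiseless feedback makes it infinite if power is constrained only in expectation [3]. With noise on the feedback link it is finite again, even for two messages [4].

In a two-way channel, feedback for one message uses time and energy that could carry the other. Interaction does not enlarge the capacity region of the two-way AWGN channel, which is a rectangle [5]. Palacio-Baus and Devroye [1] asked whether it improves reliability. They defined the error exponent region and gave inner bounds for a fixed number of messages. They left positive rates and tighter outer bounds open.

Two power constraints are considered in [1]:

- the almost sure (AS) constraint, which bounds the energy of every transmitted block;
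- the expected block (EXP) constraint, which bounds its mean and so permits strong signals on rare events.

This article treats positive rates under the EXP constraint at both terminals.

### A. Contributions

1. Theorem 1, proven in Section VI, gives the error exponent region at all positive rates below capacity, up to factors depending only on the signal-to-noise ratios (SNRs).
2. Theorem 2, also proven in Section VI, gives the region to first order at the corner of the capacity region, within an open cone of directions. For equal SNRs and equal rates, it also gives the best common exponent within a factor of two.
3. Theorem 3, proven in Sections VII and VIII, gives the leading term of the backoff from sum capacity at error probability $e^{-n^\alpha}$. It covers every $\alpha\in(0,1)$ except $1/3,1/7,1/15,\dots$, where the coefficient jumps.

### B. Article outline

Sections II and III contain the definitions, past work and results. Sections IV and V prove the general outer and inner bounds behind Theorems 1 and 2. Sections VI–VIII prove the theorems. Section IX evaluates the bounds, and Section X concludes.

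**Notation.** Logarithms are natural, $\ln_+x=\max\{\ln x,0\}$ and $\mathsf C(p)=\frac12\ln(1+p)$. We write $\varphi_\nu$ for the density of $\mathcal N(0,\nu I)$ in any dimension, and $\varphi=\varphi_1$. The positive constants $c,K$ depend only on the SNRs and may change from line to line. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and $O_P,o_P$ for orders in probability.

## II. Error exponents for the two-way AWGN channel at positive rates

### A. Channel model and definitions

Link $i\in\{1,2\}$ leads from terminal $i$ to terminal $3-i$. After each terminal cancels its own signal and normalizes the noise,
$$Y_{3-i,k}=X_{i,k}+N_{i,k},\qquad k=1,\dots,n,$$
where the $N_{i,k}$ are independent $\mathcal N(0,1)$ variables.

The messages $W_i$ are independent and uniform on $\{1,\dots,M_i\}$, and $M=M_1M_2$. A code consists of encoders $X_{i,k}=x_{i,k}(W_i,Y_i^{k-1})$ and decoders $\hat W_{3-i}=\phi_i(W_i,Y_i^n)$. The EXP constraint, with SNRs $S_i>0$, is
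$$\mathsf E\sum_{k=1}^nX_{i,k}^2\le nS_i .$$
The error probabilities are $\mathsf P_{12}=\mathsf P(\hat W_1\ne W_1)$ and $\mathsf P_{21}=\mathsf P(\hat W_2\ne W_2)$.

Put $C_i=\mathsf C(S_i)$ and $\bar C=C_1+C_2$. For rates $0<R_i<C_i$, put $G_i=C_i-R_i$ and $G=G_1+G_2$.

**Definition 1.** The pair $(E_{12},E_{21})\in[0,\infty)^2$ is achievable at $(R_1,R_2)$ if there are codes, one for each $n$, whose two error probabilities tend to zero and satisfy
$$\liminf\tfrac1n\ln M_i\ge R_i,\qquad \liminf-\tfrac1n\ln\mathsf P_{i,3-i}\ge E_{i,3-i},\qquad i=1,2 .$$
The error exponent region $\mathcal E(R_1,R_2)$ is the set of achievable pairs.

By a diagonal argument, the set of achievable quadruples of rates and exponents is closed.

### B. Past work

Without interaction, each exponent is of order $G_i^2$ near capacity [2]. The EXP constraint does not change this, since a fraction at least $1/(n+1)$ of the codewords has energy at most $(n+1)S_i$.

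For $m$ messages in each direction, [1] achieves the triangle $E_{12}+E_{21}\le\frac m{m-1}(S_1+S_2)$. Its scheme extends the one-bit scheme of Kim, Lapidoth and Weissman [4], who also proved a converse for one bit. Linear and learned two-way codes are designed in [9].

For one-way transmission at positive rates, achievable exponents with noisy feedback are given by Chance and Love [7] and by Ben-Yishai and Shayevitz [6]. Mirghaderi, Goldsmith and Weissman [8] treat noiseless feedback of limited rate, using hashing and high-power retransmission. Forney's decision feedback exponent [10] is linear in the gap to capacity, and is the closest one-way precedent for Theorem 2(b).

We know of no earlier converse for the two-way EXP problem that vanishes at the corner $(C_1,C_2)$.

### C. Contributions

Define
$$\Lambda_{12}=\frac{G_2}{\ln(1+G_2/G_1)},\qquad \Lambda_{21}=\frac{G_1}{\ln(1+G_1/G_2)} .$$
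Thus $\Lambda_{i,3-i}$ is the logarithmic mean of $G_i$ and $G$.

**Theorem 1.** There are constants $c,K>0$, depending only on $S_1,S_2$, such that for all $0<R_i<C_i$,
$$[0,c\Lambda_{12}]\times[0,c\Lambda_{21}]\ \subseteq\ \mathcal E(R_1,R_2)\ \subseteq\ [0,K\Lambda_{12}]\times[0,K\Lambda_{21}] .$$

In particular, fix $R_2$ and let $R_1\uparrow C_1$. The best $E_{12}$ tends to zero, however strong the reverse link is. It does so only like $1/\ln(1/G_1)$.

**Theorem 2.**

(a) If $G<R_i$, every achievable pair satisfies
$$E_{i,3-i}\le\frac{e^{2G}-1}{1+\vartheta_i},\qquad \vartheta_i=\sqrt{\frac{e^{2(R_i-G)}-1}{e^{2R_i}-1}} .$$
This bound is $G+O(G^2)$ as $G\to0$.

(b) There is $\eta>0$, depending only on $S_1,S_2$, such that $(G,G)$ is achievable whenever $G_1/C_1$ and $G_2/C_2$ are within a factor $1+\eta$ of each other.

(c) If $S_1=S_2=S$ and $R_1=R_2=R$, the largest $E$ with $(E,E)\in\mathcal E(R,R)$ satisfies
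$$u(S,R)\le E\le2u(S,R),\qquad u(S,R)=e^{-2R}\Big(S-\sqrt{S(e^{2R}-1)}\Big).$$

In the cone of part (b), $\mathcal E/G$ therefore converges to the unit square as $G\to0$. To first order, a nat of rate given up in either direction buys a nat of exponent in both.

### D. General inner and outer bounds

For $p\ge0$ and $0\le r\le\mathsf C(p)$, write $r=\mathsf C(\theta^2p)$ with $\theta\in[0,1]$, and put $y=e^{-2r}$. The function $u$ above has the forms
$$u(p,r)=\frac{(1-\theta)p}{1+\theta^2p}=py-\sqrt{py(1-y)}=\frac{(1+p)e^{-2r}-1}{1+\theta}.\tag{1}$$
It is convex and nondecreasing in $y\in[1/(1+p),1]$. Hence it is convex and nonincreasing in $r$, falling from $p$ to $0$.

A *profile* is a pair $p=(p_1,p_2)$ of nonnegative step functions on $[0,1]$, representing power against normalized time. Its *backlogs* are
$$B_i(t)=\Big(R_i-\int_0^t\mathsf C(p_i)\Big)^+,\qquad B=B_1+B_2 .$$
An *allocation* is a pair $r=(r_1,r_2)$ of step functions with $0\le r_i\le\mathsf C(p_i)$. Write
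$$|r|_t=\sum_i\int_t^1r_i,\qquad u_t(r)=\sum_i\int_t^1u(p_i,r_i).$$

**Proposition 1.** Let $(E_{12},E_{21})\in\mathcal E(R_1,R_2)$. Fix $\beta_1,\beta_2>0$ and a finite partition of $[0,1]$ into intervals. There is a profile on this partition with $\sum_i\beta_i\int_0^1p_i\le\sum_i\beta_iS_i$ such that, for every allocation $r$ on the partition:

1. $\int_0^1\mathsf C(p_i)\ge R_i$ for $i=1,2$.
2. If $|r|_0<R_1+R_2$, then $\min\{E_{12},E_{21}\}\le u_0(r)$. If also $r_2=\mathsf C(p_2)$, then $E_{12}\le u_0(r)$.
3. If $t$ is a partition point and $|r|_t<B_1(t)$, then $E_{12}\le u_t(r)$.

**Proposition 2.** Let $p$ be a profile with $\int_0^1p_i\le S_i$ and $\int_0^1\mathsf C(p_i)\ge R_i$. Put
$$F(t)=\sum_i\int_t^1\mathsf C(p_i)-B(t),\qquad U(t)=\inf\{u_t(r):|r|_t<B(t)\}.$$
Then the following exponents are simultaneously achievable at $(R_1,R_2)$:
$$E_{i,3-i}=\inf_{t:\,B_i(t)>0}\max\{F(t),U(t)/2\},\qquad i=1,2 .$$

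## III. Backoff from the sum capacity at subexponential error probabilities

### A. Definitions and past work

Let $M^*(n,\epsilon)$ be the largest $M_1M_2$ among codes of length $n$ that meet the EXP constraints and have $\max\{\mathsf P_{12},\mathsf P_{21}\}\le\epsilon$. The *backoff* is $n\bar C-\ln M^*(n,\epsilon)$.

Take $\epsilon=e^{-n^\alpha}$ with $0<\alpha<1$. Without interaction the backoff is of order $n^{(1+\alpha)/2}$ [11]. If each direction had a separate noiseless feedback link, it would be $O(\ln n)$ [3]; see [13] for fixed $\epsilon$. Variable-length codes with noiseless feedback also avoid the square-root penalty [12], [14]. In our problem the length is fixed, and all feedback must cross links that are already almost full.

### B. Contribution

**Theorem 3.** Let $S_1,S_2>0$, let $L\ge1$ be an integer, and suppose
$$\frac1{2^{L+1}-1}<\alpha<\frac1{2^L-1}.$$
Then
$$\ln M^*\big(n,e^{-n^\alpha}\big)=n(C_1+C_2)-(L+o(1))\,n^\alpha .$$

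The coefficient is $1$ on $(1/3,1)$, $2$ on $(1/7,1/3)$, $3$ on $(1/15,1/7)$, and so on.

The proof explains the integers. Write $\ell=n^\alpha$. Checking that the terminals agree, with reliability $e^{-\ell}$, costs $\ell$ nats. A mistake made over $t$ channel uses can take about $\sqrt{t\ell}$ nats to repair. A rare high-power signal carries about $\ell$ nats per use, so the mistake must be detected while about $\sqrt{t/\ell}$ uses remain. Data sent in those remaining uses needs a further check. The integer $L$ counts the checks.

## IV. Outer bound for interactive codes: Proof of Proposition 1

We join terminal 1's view in one run of the code to terminal 2's view in another. This uses the rectangle property of interactive protocols [15], which also underlies the converse of [4]. We select the two runs by a volume argument in the style of the Elias bound [16].

### A. Joining two runs

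Fix a code and numbers $\theta_{i,k}\in[0,1]$. A *run* is specified by a message pair $w$ and a noise vector $N\in\mathbb R^{2n}$. Put
$$V_{i,k}=N_{i,k}+\theta_{i,k}X_{i,k}.$$
For fixed $w$, the map $N\mapsto V$ shifts each coordinate by a function of earlier coordinates. Any such map is a bijection that preserves Lebesgue measure.

We may therefore index runs by $(w,v)$, and write $X^w(v)$ and $N^w(v)$ for their inputs and noises. Let $\mathcal C_w$ be the set of $v$ for which both decoders are correct.

**Lemma 1.**
$$\mathsf P_{12}\ge\frac1M\sum_{w,w':\,w_1\ne w_1'}\int_{\mathcal C_w\cap\mathcal C_{w'}}\sqrt{\varphi(N^w)\varphi(N^{w'})}\;\exp\Big(-\frac12\sum_{i,k}(1-\theta_{i,k})(X^w_{i,k}-X^{w'}_{i,k})^2\Big)\,dv .$$
The same bound holds for $\mathsf P_{21}$, with the sum taken over $w_2\ne w_2'$.

*Proof.* Give terminal 1 its message and observations from run $(w,v)$, and give terminal 2 those from run $(w',v)$. The messages are then $(w_1,w_2')$, and the observations are
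$$y_2=v_1+(1-\theta_1)X_1^{w'},\qquad y_1=v_2+(1-\theta_2)X_2^w,$$
with coordinatewise products. The map $v\mapsto(y_2,y_1)$ again shifts each coordinate by a function of earlier ones.

With these views the terminals transmit $X_1^w$ and $X_2^{w'}$. Put $d=X^{w'}-X^w$. The density of $(y_2,y_1)$ given the messages is
$$\varphi(N_1^{w'}+d_1)\,\varphi(N_2^w-d_2).\tag{2}$$
For $v\in\mathcal C_w\cap\mathcal C_{w'}$ the decisions are $\hat W_1=w_1'$ and $\hat W_2=w_2$. Different ordered pairs $(w,w')$ thus give disjoint events. Summing the integrals of (2) and dividing by $M$ gives a lower bound on the error probability.

Now average the terms for $(w,w')$ and $(w',w)$, and bound the arithmetic mean below by the geometric mean. In each coordinate $N^w-N^{w'}=\theta d$, so
$$(N^{w'}+d)^2+(N^w-d)^2=(N^w)^2+(N^{w'})^2+2(1-\theta)d^2 .$$
This gives the stated integrand. ∎

### B. Choice of the profile

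A *cell* $j$ is a link together with an interval of the partition. Let $n_j$ be its number of channel uses. In Sections IV and V we ignore the rounding of lengths, which affects no exponent.

Take a sequence of codes achieving $(E_{12},E_{21})$. The random vectors $(\|X_j\|^2/n_j)_j$ have bounded means, so their laws converge weakly along a subsequence. By Fatou's lemma, the limit law has a support point $p$ with $\sum_i\beta_i\int p_i\le\sum_i\beta_iS_i$. We work along this subsequence.

For $\varepsilon>0$, let $\mathcal T$ be the event that both decoders are correct and that in every cell
$$\big|\|X_j\|^2-n_jp_j\big|<\varepsilon n_j,\qquad\big|\|N_j\|^2-n_j\big|<\varepsilon n_j,\qquad|\langle X_j,N_j\rangle|<\varepsilon n_j .$$
The inner product is a martingale sum of variance $O(n)$. Since $p$ is a support point, $\liminf\mathsf P(\mathcal T)>0$.

### C. Volume argument

**Part 2.** Choose $\theta_j$ with $\mathsf C(\theta_j^2p_j)=r_j$, taking $\theta_j=1$ when $r_j=\mathsf C(p_j)$. On $\mathcal T$ we have $\varphi(N)=(2\pi e)^{-n}e^{O(\varepsilon n)}$. Also $V$ lies in a fixed product of balls, of volume at most $(2\pi e)^ne^{n|r|_0+O(\varepsilon n)}$.

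Let $\mathcal L(v)$ be the list of $w$ whose run $(w,v)$ lies in $\mathcal T$. Then
$$\mathsf P(\mathcal T)=\frac1M\int\sum_{w\in\mathcal L(v)}\varphi(N^w)\,dv .\tag{3}$$
Lists with fewer than $n$ elements contribute at most $nM^{-1}e^{n|r|_0+O(\varepsilon n)}$. For small $\varepsilon$ this tends to zero.

Consider a list with at least $n$ elements, and put $a_j=\theta_jp_j/(1+\theta_j^2p_j)$. Every member satisfies
$$\|X_j^w-a_jv_j\|^2\le\frac{n_jp_j}{1+\theta_j^2p_j}+O(\varepsilon n).$$
For $m$ points in a ball of radius $\varrho$, half the squared distance between distinct points averages at most $\varrho^2m/(m-1)$. By Jensen's inequality and (1), the sum of the integrands of Lemma 1 over distinct pairs in the list is at least
$$e^{-nu_0(r)-O(\varepsilon n)}\sum_{w\in\mathcal L(v)}\varphi(N^w).$$
Integrating and using (3) gives $\mathsf P_{12}+\mathsf P_{21}\ge e^{-nu_0(r)-O(\varepsilon n)}$. Let $\varepsilon\to0$.

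If $r_2=\mathsf C(p_2)$, then $Y_1=v_2$ in every run. Two members of a list with the same $w_1$ give terminal 1 the same view. Both are decoded correctly, so they also have the same $w_2$. Hence all distinct pairs count toward $\mathsf P_{12}$.

**Part 3.** After time $t$ choose $\theta$ as above. Before $t$, take $\theta=1$ on link 1 and $\theta=0$ on link 2. Form a separate list for each $(v,w_2)$. Short lists now contribute at most
$$nM_1^{-1}\exp\Big(n\int_0^t\mathsf C(p_1)+n|r|_t+O(\varepsilon n)\Big),$$
which again tends to zero.

Within a list, terminal 2 has the same view before $t$, and so sends the same inputs. Neither link therefore contributes to the exponent in Lemma 1 before $t$. The rest of the argument is unchanged.

**Part 1.** If $B_1(1)>0$, the last construction with $t=1$ gives a list with at least two members. They give terminal 2 the same view and are both decoded correctly, which is impossible. The case $i=2$ is symmetric. ∎

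## V. Achievability scheme at positive rates: Proof of Proposition 2

Both terminals encode everything that has been said so far, as in a tree code [17]. Each then applies an erasure test in the spirit of [10], [18]. A failed test triggers a high-power retransmission, as in [1], [4], [8].

### A. An inequality

Let $f(x)=-\frac12\ln(1-x^2)$.

**Lemma 2.** For $p\ge0$ and $\rho,\kappa\in[0,1)$, put
$$\chi=p(1-\rho)-\kappa\sqrt{p(1-\rho^2)}+f(\rho)+f(\kappa),\qquad r_0=f(\rho)+\tfrac12f(\kappa).$$
Then $\chi\ge r+\frac12u(p,r)$ whenever $\min\{r_0,\mathsf C(p)\}\le r\le\mathsf C(p)$.

*Proof.* By convexity it suffices to check the endpoints.

For $r=\mathsf C(p)$, put $g=(1-\rho^2)(1-\kappa^2)$. By the Cauchy–Schwarz inequality,
$$p\rho+\kappa\sqrt{p(1-\rho^2)}\le\sqrt{p(1+p)(1-g)}\le\tfrac12[p+(1+p)(1-g)].$$
Hence $\chi\ge\frac12[(1+p)g-1-\ln g]\ge\mathsf C(p)$.

For $r=r_0<\mathsf C(p)$, put
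$$z=\sqrt{1-\kappa^2},\quad x=\sqrt{p(1-\rho^2)},\quad\sigma=\frac{1-\rho}{1+\rho},\quad A_1=1-z+\sigma,\quad A_2=1-z+z\rho^2 .$$
Substituting $y=(1-\rho^2)z$ in (1) gives
$$2(\chi-r_0)-u(p,r_0)=A_1x^2+\big(\sqrt{zA_2}-2\kappa\big)x+\ln(1/z).$$
We have $\ln(1/z)\ge2(1-z)/(1+z)=2\kappa^2/(1+z)^2$. It therefore suffices to prove
$$\frac{2\kappa\sqrt{2A_1}}{1+z}+\sqrt{zA_2}\ge2\kappa .\tag{4}$$

If $z^2+4z\le1$, then $2A_1\ge(1+z)^2$ and the first term is enough. Otherwise $(1+z)^3\le8z$, and we use the identity
$$A_1A_2=1-z+\sigma(1-z-z\rho)^2\ge1-z .$$
The square of the left side of (4) is at least four times the product of its terms. That is at least $4\kappa^2\sqrt{8z/(1+z)^3}\ge4\kappa^2$. ∎

### B. The scheme

Fix small $\delta,\varepsilon>0$. Refine the steps of $p$ into blocks $[t_{k-1},t_k]$, of $n_k$ uses each, on which $\int(\mathsf C(p_1)+\mathsf C(p_2))\le\delta/2$.

Let $a_{i,k}$ be the decrease of $(B_i-\delta)^+$ over block $k$. Message $i$ has one piece per block, with $\lfloor e^{n(1-\delta)a_{i,k}}\rfloor$ possible values. Its rate tends to $(1-\delta)(R_i-\delta)$.

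A *transcript* is a value $w$ of all pieces of both messages. Two transcripts *split at* $k$ if they first differ in block $k$. If any transcript splits from a given one at $k$, then at most $e^{nb_k}$ do, where $b_k=B(t_k)-\delta/2$. Indeed,
$$\sum_i(B_i(t_{k-1})-\delta)^+\le B(t_{k-1})-\delta\le b_k .$$
If two transcripts split at $k$ and differ in message $i$, then $B_i(t_k)>0$.

**1. Transmission.** In block $k$, terminal $i$ sends $\sqrt{n_kp_{i,k}}\,\xi_{i,k}(w)$. The vector $\xi_{i,k}$ is uniform on the unit sphere. It is drawn independently for each value of the earlier pieces of both messages and the current piece of message $i$. Each terminal uses its own pieces and its decisions on the other's. After each block it decodes the new piece by minimum distance.

**2. Verification.** Suppose terminal 2 ends with transcript $w'$. It computes the residuals
$$\zeta_{1,k}=Y_{2,k}-\sqrt{n_kp_{1,k}}\,\xi_{1,k}(w'),$$
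where $Y_{2,k}$ now denotes block $k$ of its observations.

For a competing transcript $w$, put $\rho_{i,l}=|\langle\xi_{i,l}(w),\xi_{i,l}(w')\rangle|$. Let $\kappa_{1,l}$ be the absolute cosine between the components of $\xi_{1,l}(w)$ and $\zeta_{1,l}$ orthogonal to $\xi_{1,l}(w')$.

The terminal raises an alarm unless both of the following tests are passed:

- In every block, $\|\zeta_{1,k}\|\le(1+\varepsilon)\sqrt{n_k}$ and $|\langle\zeta_{1,k},\xi_{1,k}(w')\rangle|\le\varepsilon\sqrt{n_k}$.
- For every $k$ and every $w$ that splits from $w'$ at $k$,
$$\sum_{l>k}n_l\,[f(\rho_{1,l})+f(\rho_{2,l})+f(\kappa_{1,l})]\le n(b_k+\delta/4).\tag{5}$$

Terminal 1 acts symmetrically, which defines $\zeta_{2,l}$ and $\kappa_{2,l}$.

**3. Retransmission.** We show below that the alarm probability is at most some $\pi_n\to0$, and we may take $\pi_n\ge1/n$. Put $e_n=n/\sqrt{\pi_n}$.

A terminal announces an alarm by one symbol of amplitude $\sqrt{e_n}$, detected at half that level. A terminal that raises or hears an alarm resends its message in $\delta n$ further uses, and decodes the other message from those uses. It uses $M_i$ points in the ball of radius $\sqrt{e_n}$ with mutual distances at least $\sqrt{e_n}M_i^{-1/(\delta n)}$. A greedy packing provides them.

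Since $e_n/n\to\infty$, all errors in this stage have superexponentially small probability. Its expected energy is $o(n)$. The EXP constraints therefore hold over the lengthened block.

### C. Probability of error analysis

First suppose that the residuals are standard Gaussian and independent of the codebook. Call this the reference law. For a pair splitting at $k$, the variables $\rho_{i,l},\kappa_{i,l}$ with $l>k$ are then independent. Each has density $O(\sqrt n)(1-x^2)^{(m-3)/2}$, with $m\in\{n_l,n_l-1\}$. Thus, for each fixed $\beta<1$, each such variable $x$ satisfies
$$\mathsf E\,e^{\beta n_lf(x)}=O(\sqrt n).\tag{6}$$

**Alarms.** Each piece is sent below capacity, so all decisions are correct with probability tending to one. The residuals are then the true noises. These pass the first test with probability tending to one. By (6), with $\beta$ close to one, and a union bound over $e^{nb_k}$ competitors, they also pass (5).

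**Undetected errors.** Suppose terminal 1 ends with $w$ and terminal 2 with $w'$, splitting at $k$. For given true messages there are at most $e^{nb_k}$ such pairs.

Fix one pair. In a cell $j$ after block $k$, the residual is $N_j+\sqrt{n_jp_j}(\xi-\xi')$, where $\xi$ was sent and $\xi'$ was expected. When the first test is passed, the likelihood ratio of this shifted noise to the reference law is at most
$$\exp\Big(-n_j\Big[p_j(1-\rho_j)-\kappa_j\sqrt{p_j(1-\rho_j^2)}\Big]+O(\varepsilon n)\Big).$$

Let $\mathcal A$ be the event that this pair satisfies (5) at both terminals. Put $\Phi=\sum_jn_j[f(\rho_j)+f(\kappa_j)]$, summing over cells after block $k$. The probability of ending with this pair and no alarm is at most
$$e^{O(\varepsilon n)}\,\mathsf E_{\rm ref}\Big[\mathbf 1_{\mathcal A}\,e^{\Phi}\,e^{-\sum_jn_j\chi_j}\Big].$$
On $\mathcal A$ we have $\Phi=O(n)$. Letting $\beta\uparrow1$ in (6) gives $\mathsf E_{\rm ref}[\mathbf 1_{\mathcal A}e^\Phi]\le e^{o(n)}$.

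Averaging the two instances of (5) gives
$$\sum_jn_j[f(\rho_j)+\tfrac12f(\kappa_j)]\le n(b_k+\delta/4).$$
Also $b_k+\delta/4<B(t_k)\le\sum_i\int_{t_k}^1\mathsf C(p_i)$. We can therefore choose $r_j$ in the range of Lemma 2 with $|r|_{t_k}=b_k+\delta/4$. Applying the lemma with this choice, and again with $r_j=\mathsf C(p_j)$, gives on $\mathcal A$
$$\frac1n\sum_jn_j\chi_j\ge b_k+\max\{U(t_k)/2,F(t_k)\}.$$

The union bound over pairs cancels $b_k$. An error in message $i$ requires $B_i(t_k)>0$, which gives the claimed exponents up to $O(\varepsilon)$.

By Markov's inequality, one codebook has alarm probability and both undetected error probabilities at most four times their means. Let $\varepsilon,\delta\to0$ and use closedness. ∎

## VI. The error exponent region: Proofs of Theorems 1 and 2

In this section $s=1-t$ is the time remaining. Let
$$T_i(p)=C_i+\frac{p-S_i}{2(1+S_i)}$$
be the tangent to $\mathsf C$ at $S_i$. Then $T_i\ge\mathsf C$ and $T_i(0)>0$.

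### A. Proof of Theorem 2

**(a)** Take $i=1$. Apply Proposition 1 with one interval and $\beta_j=1/(1+S_j)$. The tangent bound gives $\mathsf C(p_1)+\mathsf C(p_2)\le\bar C$.

For $G<g<R_1$, choose $r_1=\mathsf C(p_1)-g$ and $r_2=\mathsf C(p_2)$. Part 2 and (1) give
$$E_{12}\le\frac{e^{2g}-1}{1+\theta},\qquad\theta^2=\frac{(1+p_1)e^{-2g}-1}{p_1}.$$
Here $\theta$ increases with $p_1$, and $p_1\ge e^{2R_1}-1$ by part 1. Let $g\downarrow G$.

**(b)** Apply Proposition 2 with $p_i\equiv S_i$. Put $g_i=G_i/C_i$, and assume $g_1\le g_2\le(1+\eta)g_1$. Then $B_i(t)=C_i(s-g_i)^+$.

For $s\ge g_2$ we have $F(t)=G$. For $g_1<s<g_2$ we have $B(t)\le\eta C_1s$ and $G\le(1+\eta)\bar Cs$. Convexity of $u$ then gives
$$U(t)\ge s\sum_iu(S_i,\eta C_1).$$
As $\eta\to0$, the sum tends to $S_1+S_2>2\bar C$. Thus $U(t)/2\ge G$ if $\eta$ is small enough.

**(c)** For the lower bound take $p_i\equiv S$, and write $C=\mathsf C(S)$. For $t<R/C$, convexity and $u(S,C)=0$ give
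$$U(t)\ge2(1-t)\,u\Big(S,\frac{R-tC}{1-t}\Big)\ge2u(S,R).$$

For the upper bound apply Proposition 1 with one interval and $\beta_1=\beta_2$. Take $r_i=\mathsf C(\theta^2p_i)$, where $\mathsf C(\theta^2S)<R$. Both $\mathsf C(\theta^2p)$ and $(1-\theta)p/(1+\theta^2p)$ are concave and nondecreasing in $p$. Hence part 2 applies and gives $E\le2(1-\theta)S/(1+\theta^2S)$. Let $\mathsf C(\theta^2S)\uparrow R$. ∎

### B. Proof of Theorem 1: inner bound

Assume $G_1\le G_2$. Put $s_i=G_i/(2\bar C)$ and $J=1+\lfloor\log_2(G_2/G_1)\rfloor$.

Terminal 1 uses constant power $S_1$. Terminal 2 uses a constant power with capacity $C_2-G_2/2$. Since $\mathsf C'\le1/2$, this saves energy at least $G_2$. Terminal 2 then adds energy $G_2/J$, spread uniformly, to each of the windows
$$2^{j-1}s_1\le s\le2^js_1,\qquad j=0,\dots,J-1 .$$

For this profile $B_i(t)\le(sC_i-G_i/2)^+$. Hence $B(t)\le s\bar C$, and $B_i(t)>0$ implies $s>s_i$. Moreover,
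$$F(t)=\sum_i\min\Big\{\int_t^1\mathsf C(p_i),\ \int_0^1\mathsf C(p_i)-R_i\Big\}\ge\tfrac12\min\{sC_2,G_2\}.$$
So $F(t)\ge cG_2$ for $s\ge s_2$.

For $s_1<s<s_2$, the interval $[t,1]$ contains a window of length at least $s/4$. If $|r|_t<B(t)$, the mean of $r_2$ on that window is at most $4\bar C$. By (1), $u(p,r)\ge\frac12(pe^{-2r}-1)$. Jensen's inequality gives
$$U(t)\ge\tfrac12\big(e^{-8\bar C}G_2/J-s\big).$$
Together with $F(t)\ge sC_2/2$, this gives $\max\{F(t),U(t)/2\}\ge cG_2/J$.

By Proposition 2, $(cG_2/J,\,cG_2)$ is achievable. The claim follows because $J\le2\log_2(1+G_2/G_1)$ and $\Lambda_{21}\le G\le2G_2$. ∎

### C. Proof of Theorem 1: outer bound

By symmetry it suffices to bound $E=E_{12}$, which we may assume positive.

First, $E\le KG$ at all rates. If $G<R_1$, this follows from Theorem 2(a). Otherwise $G\ge C_1/2$, and part 3 of Proposition 1, with $t=0$, $r=0$ and $\beta_1=\beta_2$, gives $E\le S_1+S_2$. Since $\Lambda_{12}\ge G_1$, this proves the theorem when $G_2/G_1$ is below any fixed constant.

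Now let $G_2/G_1$ be large. Put $\tau=T_1(0)$, and let $\mathcal S$ be the set of numbers $2^{-j}$ in $[4G_1/\tau,\ G_2/C_2]$. Then $|\mathcal S|\ge\log_2(G_2/G_1)-K$.

Apply Proposition 1 with partition points $1-s$ for $s\in\mathcal S$, and with $\beta_i=1/((1+S_i)G_i)$. Put $g_i=\int_0^1T_i(p_i)-R_i$. Part 1 gives $g_i\ge0$, and the choice of $\beta_i$ gives $g_1/G_1+g_2/G_2\le2$. Hence
$$\int_0^1[T_i(p_i)-\mathsf C(p_i)]\le g_i\le2G_i .$$

This has two consequences. Since $p\le K(1+T_i(p)-\mathsf C(p))$ for all $p\ge0$, little energy is spent near the end:
$$\sum_i\int_{1-G_2/C_2}^1p_i\le KG_2 .\tag{7}$$
Also, message 1 cannot be finished early. For $s\in\mathcal S$,
$$B_1(1-s)\ge\int_{1-s}^1T_1(p_1)-g_1\ge\tau s/2 .$$

For each $s\in\mathcal S$, take $r_i=\min\{\mathsf C(p_i),\frac12\ln_+(4sp_i/E)\}$. By (1), $u(p_i,r_i)\le E/(4s)$, so $u_{1-s}(r)\le E/2$. Part 3 therefore forces $|r|_{1-s}\ge\tau s/2$. Consequently
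$$\tau E\le\sum_i\int_{1-s}^1\frac Es\ln_+\frac{4sp_i}E .$$

Sum this over $s\in\mathcal S$. For fixed $p>0$, the numbers $x=4sp/E$ form a geometric sequence of ratio two, so
$$\sum_{s\in\mathcal S}\frac Es\ln_+\frac{4sp}E=4p\sum_x\frac{\ln_+x}x\le4p\sum_{m\ge0}\frac{(m+1)\ln2}{2^m}\le12p .$$
With (7), this gives $|\mathcal S|\,\tau E\le KG_2$. Hence $E\le K\Lambda_{12}$. ∎

## VII. Lower bound on the backoff: Proof of the converse of Theorem 3

Let $\ell=n^\alpha$, and take codes with both error probabilities at most $e^{-\ell}$. Write $\mathbf Y^m=(Y_1^m,Y_2^m)$. The joint density of the messages and $\mathbf Y^m$ is
$$\frac1M\,\varphi\big(y_2^m-x_1^m(w_1,y_1^m)\big)\,\varphi\big(y_1^m-x_2^m(w_2,y_2^m)\big).\tag{8}$$
In particular, $W_1$ and $W_2$ are independent given $\mathbf Y^m$.

Let $q$ be the law under which all outputs are independent, with those of link $i$ distributed as $\mathcal N(0,1+S_i)$. For a window $(a,b]$, define the conditional divergence
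$$\mathsf D(a,b)=D\big(P_{\mathbf Y_{a+1}^b|\mathbf Y^a}\,\|\,q\mid P_{\mathbf Y^a}\big).$$
It is nonnegative and additive over adjacent windows.

As for one-way codes [19], the power constraints give $\mathsf D(0,n)\le n\bar C-I(W_1,W_2;\mathbf Y^n)$. Conditional independence and Fano's inequality give $H(W_1,W_2|\mathbf Y^n)\le2+e^{-\ell}\ln M$. Thus $\ln M=O(n)$ and
$$\mathsf D(0,n)\le n\bar C-\ln M+O(1).\tag{9}$$

**Lemma 3.** If $b-a\gg\ell\,(n-b+1)^2$, then $\mathsf D(a,b)\ge(1-o(1))\ell$.

To deduce the converse, put $\omega=n^{1/(2^L-1)}$, so that $\omega\gg\ell$. Cut the block at the times $n-\lfloor\omega^{2^j-1}\rfloor$, $j=1,\dots,L-1$. Each of the $L$ resulting windows satisfies the hypothesis of the lemma. By (9), the backoff is at least $(L-o(1))\ell$.

*Proof of Lemma 3.* Put $t=b-a$, $t'=n-b$ and $\mathsf D=\mathsf D(a,b)$. Passing to a subsequence, we may assume $\mathsf D\le\ell\ll t$.

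Let $X,N,Y$ be the input, noise and output of link 1 in the window, and put $Z=(Y_2^a,Y_1^b)$. Then $X$ is a function of $(W_1,Z)$, and $(Z,Y)=\mathbf Y^b$.

Put $p=\mathsf E\|X\|^2/t$ and $\mu=p/(1+p)$. Since $\mathsf E\langle X,N\rangle=0$, we have $\mathsf E\|Y\|^2=t(1+p)$. By the chain rule,
$$\mathsf D\ge D(P_{Y|Z}\|\varphi_{1+S_1}\mid P_Z)=D(P_{Y|Z}\|\varphi_{1+p}\mid P_Z)+tD\big(\mathcal N(0,1+p)\,\|\,\mathcal N(0,1+S_1)\big).\tag{10}$$
Hence $p\to S_1$. Also $\|Y\|^2/t\to1+S_1$ in probability, because deviations have exponentially small probability under $\varphi_{1+S_1}$ and $\mathsf D\ll t$.

**Step 1: the true message rarely has a very small posterior.** Let $\pi(\cdot|Z,Y)$ be the posterior of $W_1$. Put $\Theta=(2t'+1)\ell$ and
$$\mathcal F=\{(w_1,z,y):\pi(w_1|z,y)\le e^{-\Theta}\}.$$

By Markov's inequality, the $2t'$ outputs after time $b$ lie in $[-e^\ell,e^\ell]$ except with probability at most $e^{-\ell}$. Their conditional density, given the messages and the past, is at most $(2\pi)^{-t'}$.

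Condition on $(\mathbf Y^b,W_2)$, which leaves $\pi$ unchanged. Each value of the later outputs is decoded to a single $w_1$. So the probability that $\mathcal F$ occurs, the later outputs lie in the cube, and $\hat W_1=W_1$ is at most
$$e^{-\Theta}(2e^\ell)^{2t'}(2\pi)^{-t'}\le e^{-\ell}.$$
Writing $P$ for the law of $(W_1,Z,Y)$, we get
$$P(\mathcal F)\le3e^{-\ell}.\tag{11}$$

**Step 2: a second law.** The hypothesis allows us to choose $\eta\to0$ with $\Theta\ll\eta t$ and $\eta^2t\ll\ell$. Put $\delta=\eta(1-\mu\eta)$ and $V=Y+\sqrt\delta\,\xi$, where $\xi$ is an independent standard Gaussian vector.

Given $(Z,V)$, draw $Y'$ from the conditional law of $Y$, independently of everything else. Then $(Z,V,Y')$ has the same law as $(Z,V,Y)$. Let $Q$ be the law of $(W_1,Z,Y')$.

We will use two conditional densities in $y$:
$$\psi_1(y|v,x)=\frac{\varphi(y-x)\varphi_\delta(v-y)}{\varphi_{1+\delta}(v-x)},\qquad\psi_0(y|v)=\frac{\varphi_{1+p}(y)\varphi_\delta(v-y)}{\varphi_{1+p+\delta}(v)} .$$
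With $\mathsf p$ denoting true conditional densities, Bayes' rule gives
$$\ln\frac{\pi(W_1|Z,Y)}{\mathsf P(W_1|Z,V)}=\underbrace{\ln\frac{\psi_1(Y|V,X)}{\psi_0(Y|V)}}_{\jmath}+\underbrace{\ln\frac{\mathsf p(Y|W_1,Z,V)}{\psi_1(Y|V,X)}}_{A_1}-\underbrace{\ln\frac{\mathsf p(Y|Z,V)}{\psi_0(Y|V)}}_{A_0}.\tag{12}$$
Here $\mathsf EA_1\ge0$, and $\mathsf EA_0\le\mathsf D$ by (10) and the chain rule. The negative part of a log-likelihood ratio has mean at most one. Therefore $A_1\ge-O_P(1)$ and $A_0\le O_P(\ell)$.

Direct computation gives
$$\jmath=\frac t2\ln\frac{(1+p)(1+\delta)}{1+p+\delta}+\Psi(Y,1+p)-\Psi(N,1),$$
where
$$\Psi(y,\nu)=\frac{\delta(\|y\|^2/\nu-\|\xi\|^2)-2\sqrt\delta\langle y,\xi\rangle}{2(\nu+\delta)} .$$
The first term of $\jmath$ is $\mu\eta t/2+O(\eta^2t)$. Both $\Psi$ terms have mean zero and are $o_P(\eta t)$. Taking expectations in (12) gives
$$I(W_1;Y|Z,V)\ge\mu\eta t/2-\mathsf D-O(\eta^2t).\tag{13}$$

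Since $\pi\le1$, (12) also shows that $\mathsf P(W_1|Z,V)\le e^{-2\Theta}$ with probability tending to one. At most $e^\Theta$ messages have $\pi(\cdot|Z,Y')>e^{-\Theta}$, and $W_1$ is independent of $Y'$ given $(Z,V)$. Hence
$$Q(\mathcal F^c)\le o(1)+e^{-\Theta}\to0 .\tag{14}$$

**Step 3: the two laws are close.** Put $d=\mathsf E\langle X,Y-Y'\rangle$. By (8), $-\ln\pi(w_1|z,y)$ equals $-\langle x,y\rangle$ plus a function of $(w_1,z)$ plus a function of $(z,y)$. The laws $P$ and $Q$ have the same $(w_1,z)$ and $(z,y)$ marginals. Therefore
$$\begin{aligned}D(Q\|P)&=d+H(W_1|Z,Y)-H(W_1|Z,Y')\\&=d-I(W_1;Y|Z,V)-I(W_1;V|Z,Y').\end{aligned}\tag{15}$$

Given $(Z,Y')$, the vector $V$ is $\mathcal N(Y',\delta I)$. Put $g=X-\mu Y'$, a function of $(W_1,Z,Y')$. Then
$$\mathsf E\langle V-Y',g\rangle=d,\qquad\mathsf E\|g\|^2=\mu t+2\mu d .$$
Bound the differential entropy $h(V|W_1,Z,Y')$ by the cross entropy against $\mathcal N(Y'+\eta g,\delta I)$. By the choice of $\delta$, this gives
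$$I(W_1;V|Z,Y')\ge\frac{\eta d}\delta-\frac{\eta^2(\mu t+2\mu d)}{2\delta}=d-\frac{\mu\eta t}{2(1-\mu\eta)} .\tag{16}$$

Substitute (13) and (16) in (15). The term $d$ cancels, and so do the terms of order $\eta t$. We obtain
$$D(Q\|P)\le\mathsf D+O(\eta^2t)=\mathsf D+o(\ell).$$
On the other hand, data processing with (11) and (14) gives
$$D(Q\|P)\ge Q(\mathcal F)\ln\frac1{P(\mathcal F)}-\ln2\ge(1-o(1))\ell .$$
This proves the lemma. ∎

## VIII. A scheme with $L$ checks: Proof of the achievability of Theorem 3

We combine the threshold stopping rule of [12] with superposition and successive cancellation [20]. Stopping then changes the energy spent but leaves the timing fixed. The checks play the role of the confirmation phase in [21].

### A. Parameters

Fix $\varepsilon>0$. With $\ell=n^\alpha$, put
$$\lambda=n^{1/(2^{L+1}-1)},\qquad\gamma=\lambda^{1/4}\ell^{3/4},\qquad v=\lceil(1+\varepsilon)\ell/\bar C\rceil,\qquad n'=n-L(v+1).$$
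The assumption on $\alpha$ gives $\lambda\ll\sqrt{\lambda\ell}\ll\gamma\ll\ell\ll\lambda^3$, and each ratio is a power of $n$.

Stage $s=1,\dots,J$ has length $m_s=\lfloor n'2^{-s}\rfloor$. Here $J=O(\ln n)$ is the last index with $m_J\ge\gamma$.

Choose $1=s_0<s_1<\dots<s_L=J$ so that $m_{s_j}$ is within a constant factor of $\lambda^{2^{L+1-j}-1}$ for $j<L$. Then
$$m_{s_{j-1}}=O(\lambda m_{s_j}^2),\qquad j=1,\dots,L.\tag{17}$$
Each of the stages $s_1,\dots,s_L$ is followed by a check of $v$ uses and one alarm slot. At least $m_{s_j}$ uses remain after the $j$-th alarm slot.

Choose a large constant $K_1$, and then a large constant $K_2$. Put
$$b_s=K_1\sqrt{m_s\gamma},\qquad b=\sum_{s<J}b_s=O(\sqrt{n\gamma}),$$
$$S_i'=S_i-\frac{2(1+S_i)b+K_2J\gamma}n,\qquad C_i'=\mathsf C(S_i').$$

### B. The scheme

We describe link $i$. The two links operate simultaneously, with independent random codebooks.

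**1. Transmission.** The message has pieces $s=1,\dots,J-1$. Piece $s$ has $\lceil e^{T_s-\gamma}\rceil\ge e^\gamma$ values, where $T_s=m_sC_i'+b_s$.

Each value has a codeword with independent Gaussian entries, in two parts:

- a *body* of variance $S_i'$, sent in stage $s$;
- a *tail* of variance $\eta_s$, added to the signal in stage $s+1$.

The tail is decoded with the next body treated as noise. The total noise variance is $\nu=1+S_i'$, or $\nu=1$ in stage $J$, which has no body. Choose $\eta_s$ so that $m_{s+1}\mathsf C(\eta_s/\nu)=2b_s$. Then $\eta_s=O(\sqrt{\gamma/m_s})$.

To decode piece $s$, the receiver subtracts the tail of piece $s-1$ from stage $s$. It computes the information density of every candidate body, and continues accumulating it along the tails, symbol by symbol. It accepts the first candidate to reach $T_s$ during stage $s+1$, and guesses if none does.

On accepting, the receiver adds a *stop pulse* of amplitude $K_1\sqrt\gamma$ to its next input, unless the stage has ended. During the stages, any output above half this amplitude is read as a pulse, and the amplitude is subtracted from it. A sender ends its current tail when it reads a pulse.

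**2. Checks.** At check $j$, each terminal has a transcript of the pieces $s<s_j$ of both messages. It sends a fresh $\mathcal N(0,S_i')$ codeword of length $v$, indexed by that transcript.

The receiver computes the information density of the codeword that its own transcript predicts. It raises an alarm if the result is below $vC_i'-K_1\sqrt{v\gamma}$. An alarm is one symbol of amplitude $e^{\gamma/4}$, detected at half that level.

**3. Repair.** After an alarm at check $j$, both terminals abandon the stages. Each sends:

- an independent random hash of $K_3(\sqrt{m_s\ell}+\ell)$ nats for each of its pieces with $s_{j-1}\le s<s_j$, where $K_3$ is a large constant;
- all of its pieces with $s\ge s_j$.

By (17), the total number of nats is
$$O\big(m_{s_j}\sqrt{\lambda\ell}+J\ell+m_{s_j}\big)=o(\gamma m_{s_j}).$$
Pulse amplitude modulation with peak $e^{\gamma/4}$ and spacing $e^{\gamma/8}$ carries at least $\gamma/8$ nats per use. The repair therefore fits in the remaining time. Errors in these symbols and in the alarm slots have probability $o(e^{-\ell})$.

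### C. Probability of error analysis

An independent codeword has information density at least $T$ with probability at most $e^{-T}$. Hence a check is passed at both ends, although the transcripts differ, with probability at most
$$\exp\big(-v(C_1'+C_2')+2K_1\sqrt{v\gamma}\big)=o(e^{-\ell}).$$
Outside these events, all pieces covered by a passed check are correct. It remains to decode a piece from its hash, even if stop pulses were misread.

The raw output of stage $s$ is $Y=x+N+\Xi$. Here $x$ is the true body, and $\Xi$ consists of a truncated tail and at most one pulse. There are at most $(n+1)^2$ choices for the truncation time and the pulse time.

Fix one choice. Then $\Xi$ is independent of $N$ and of the codebook of piece $s$. The tail has expected energy $O(\sqrt{m_s\gamma})$, and the pulse affects a single coordinate. By Bernstein's inequality, except with probability $e^{-2\ell}$,
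$$\|Y-x\|^2\le m_s+K(\sqrt{m_s\ell}+\ell),\qquad\|Y\|^2\ge m_s(1+S_i')-K(\sqrt{m_s\ell}+\ell).$$
In that case
$$\ln\frac{\varphi(Y-x)}{\varphi_{1+S_i'}(Y)}\ge m_sC_i'-K(\sqrt{m_s\ell}+\ell).\tag{18}$$
For the same fixed choice, the expected number of wrong bodies satisfying (18) is at most $\exp(b_s+K(\sqrt{m_s\ell}+\ell))$.

The receiver selects a candidate that satisfies (18) and has the right hash. Take a union bound over the $(n+1)^2$ choices and over the pieces. For large $K_3$, this step fails with probability $o(e^{-\ell})$.

The error probability averaged over codebooks is therefore $o(e^{-\ell})$.

### D. Power and rate

The *ideal outputs* for piece $s$ are those obtained with the previous tail and all pulses removed, and with its own tail never stopped. Call a run *regular* if all of the following hold:

- In every use of every stage, the absolute values of the true body, tail and noise symbols sum to less than half the pulse amplitude.
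- On the ideal outputs, each true codeword has reached $T_s$ by the end of its tail, and no wrong codeword ever reaches it.
- The true check codewords pass, and no false alarm is heard.

The first and last conditions, and the crossing by the true codeword, are controlled by Gaussian tails and Bernstein's inequality. For a wrong codeword, the exponential of the information density is a martingale of mean one, so it reaches $e^{T_s}$ with probability at most $e^{-T_s}$. A run is thus irregular with probability at most $n^{O(1)}e^{-\gamma}$.

By induction on time, a regular run has only correct decisions and no alarm. Irregular runs contribute $o(1)$ to the expected energy. Indeed, alarms and repair use energy at most $ne^{\gamma/2}$, and the remaining energy has second moment $n^{O(1)}$.

Let $\tau_s$ be the time in stage $s+1$ at which the true codeword reaches $T_s$ on the ideal outputs, truncated at $m_{s+1}$. The excess over $T_s$ at that time is at most the excess of the body alone plus the largest increment. Its positive part has mean $O(\ln n)$. Wald's identity gives
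$$\mathsf C(\eta_s/\nu)\,\mathsf E\tau_s\le b_s+O(\ln n).$$
We also have $\eta_s/\mathsf C(\eta_s/\nu)\le2(\nu+\eta_s)$ and $\eta_sb_s=O(\gamma)$. The tail up to time $\tau_s+1$ therefore has expected energy at most $2(1+S_i)b_s+O(\gamma)$.

Let $\mathcal G_i$ be the energy of the true bodies, these truncated tails, the true check codewords and $J$ stop pulses, including cross terms between bodies and tails. The cross terms have mean zero by optional stopping. On a regular run, cross terms involving a pulse are $O(\gamma)$ each, so the energy sent is at most $\mathcal G_i+O(J\gamma)$. Moreover,
$$\mathsf E\,\mathcal G_i\le nS_i'+2(1+S_i)b+O(J\gamma)=nS_i-(K_2-O(1))J\gamma .$$

We now fix the codebooks. Consider two runs with the same codebooks and independent messages and noises. With probability at least $1-2Je^{-\gamma}$ they differ in every piece, and then their values of $\mathcal G_i$ are independent. Hence the conditional mean of $\mathcal G_i$ given the codebooks has variance $o(1)$.

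For large $K_2$, Chebyshev's and Markov's inequalities now give a deterministic choice of codebooks and hashes that meets both EXP constraints and has error probability at most $e^{-\ell}$.

Finally, Taylor's formula gives $nC_i'\ge nC_i-b-O(J\gamma)$, and $\sum_{s<J}m_s=n-Lv-O(\gamma)$. So
$$\ln M_i\ge\sum_{s<J}(m_sC_i'+b_s-\gamma)\ge(n-Lv)C_i-O(J\gamma).$$
The backoff is at most $(1+\varepsilon)L\ell+o(\ell)$. Since $\varepsilon$ is arbitrary, Theorem 3 follows. ∎

## IX. Numerical evaluation

Table I evaluates Theorem 2 for $S_1=S_2=2$ and $R_1=R_2=R$, where each capacity is $0.5493$ nats. The inner bound is $\max\{G,u(2,R)\}$ and the outer bound is $2u(2,R)$. The last column is the sphere-packing upper bound [2] for codes without interaction.

**Table I.** Bounds on the largest common exponent.

| $R$ | Inner bound | Outer bound | Upper bound without interaction |
|---|---|---|---|
| 0.10 | 1.093 | 2.185 | 0.398 |
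| 0.30 | 0.499 | 0.788 | 0.090 |
| 0.50 | 0.0986 | 0.1076 | 0.0029 |
| 0.54 | 0.0186 | 0.0189 | 0.0001 |

## X. Conclusions

Under EXP constraints, interaction improves both directions of the two-way AWGN channel at once, even when both links are almost full. Near the corner of the capacity region, with gaps nearly proportional to the capacities, each exponent equals the total gap to first order. With very unequal gaps, the more heavily loaded direction loses a logarithmic factor, because its last bits must be protected at many time scales. At error probability $e^{-n^\alpha}$, the need to leave time for repair makes the backoff asymptotically an integer multiple of $n^\alpha$, away from the transition values of $\alpha$.

The exact region at a fixed positive rate pair remains open, as does its first-order shape outside the cone of Theorem 2(b). Theorem 3 does not cover $\alpha=1/3,1/7,\dots$, and we have not treated the AS constraint.
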